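# Pessimism from Untrusted Advice: Near-Optimal Certificates for Kernel Classes and a Barrier for Feature-Learning Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Pessimistic fixed-dataset policy optimization rests on lower confidence bounds for the value of a policy. If action values are only known to lie in a kernel ball of radius $R$, the standard bounds need order $R^2$ transitions in the worst case. We study algorithms that also receive advice, such as a trained network, and whose bound must stay valid when the advice is wrong. Assume $n\lesssim R^2$ i.i.d. transitions, a fixed discount, and an optimal policy with bounded density ratio. We determine the smallest certifiable suboptimality, up to logarithmic factors and in the worst case over kernels. It is $\frac{R}{\sqrt n}(\eta+R^{-1/2})$ given a model of the data with Hellinger error $\eta$, and $\frac{R}{\sqrt n}(\eta+n^{-1/4})$ given an optimal policy and its density ratio with $L^2$ error $\eta$, both capped at one. Given only the exact optimal value function, it remains of order one. No bound depends on the number of states. The upper bounds extend to wide two-layer ReLU networks near initialization, where exact advice reduces the sample requirement to $\tilde O(R)$. For two-layer networks of norm $R$ with unrestricted features, we prove that $\tilde\Omega(R^2)$ trajectories can be necessary at logarithmic horizon, even with an exact model and a known behavior policy.

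## 1 Introduction

In *fixed-dataset policy optimization* (FDPO), an agent must choose a policy using only logged transitions. Buckman, Gelada and Bellemare (2021) showed why it should maximize a lower bound on value. They built such bounds from visit counts, and identified their construction for neural networks as the main open problem.

Later work supplied valid bounds by trusting a function class and guarding against every member that fits the data. The sample cost is then the statistical complexity of the class. A small class is hard to trust, and a large class gives a vacuous bound.

We separate these two concerns. The algorithm *trusts* only a large class of value functions. It also receives *advice* from an arbitrary predictor, for which nothing is guaranteed. Its lower bound must always be valid, and should be tight when the advice happens to be good. We ask whether this is possible with much less data than uniform convergence over the trusted class requires.

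Our main contribution is an answer for kernel classes that is tight up to logarithmic factors. For a ball of radius $R$, uniform convergence gives error $R/\sqrt n$. Take $n\lesssim R^2$ i.i.d. transitions, a fixed discount, and bounded coverage of an optimal policy. In the worst case over kernels, the best certifiable suboptimality is $\min\{1,\ gR/\sqrt n\}$, with $g$ as follows.

| Untrusted advice | $g$ |
|---|---|
| The exact optimal value function | $1$ |
| An optimal policy, and its density ratio with error $\eta$ | $\eta+n^{-1/4}$ |
| A model of the data with error $\eta$ | $\eta+R^{-1/2}$ |
| At most $e^d$ models, one of them correct ($d\le n$) | $\sqrt{d/n}+R^{-1/2}$ |

*Table 1. The factor by which advice improves on $R/\sqrt n$.*

Thus an exact ratio can be certified with about $R^{4/3}$ samples, and an exact model with about $R$. The upper bounds hold for every bounded kernel on every state space. They follow from a general result on auditing a reweighted sample, which we present first. We also show that no bound which is valid conditionally on the logged state-actions can achieve them.

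Finally, we apply the framework to two classes of two-layer ReLU networks that share the generalization bound $R/\sqrt n$. Wide networks near initialization inherit the kernel guarantees. Networks of bounded norm with unrestricted features do not: in the worst case, even an exact model saves at most logarithmic factors. So the cost of valid uncertainty is not determined by the usual generalization bound.

Our tools come from off-policy evaluation and hypothesis testing. Appendix B describes their origins and the closest results.

## 2 How to Audit a Reweighted Sample

Let $K$ be a symmetric convex subset of the unit ball of a separable Hilbert space. For $R\ge1$, let
$$\Theta:=\{\theta:\ \|\theta\|\le R,\ \ |\langle\theta,x\rangle|\le2\text{ for all }x\in K\}.$$
We observe $n$ i.i.d. draws $\omega$ from an unknown law $P$. We know a point $x_0\in K$, a map $X(\omega)\in K$ and a weight $\beta(\omega)\in[0,1]$. The weights are supposed to make
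$$Z:=\tfrac12(x_0+\beta X)$$
have mean zero. We want to bound how badly they fail along any $\theta\in\Theta$.

Write $\mathrm{Hel}(P,\hat P)^2:=\int(\sqrt{dP}-\sqrt{d\hat P})^2$ and
$$\tau:=1+R/\sqrt n .$$
Throughout, $\tilde O$ hides absolute constants and powers of $\log(2n/\delta)$.

**Theorem 1 (Audit bound).** *There is a statistic $U$, computed from the sample and an optional reference law $\hat P$, such that for every $P$ the following hold with probability at least $1-\delta$.*

*(a) $U\ge\sup_{\theta\in\Theta}|\langle\theta,\mathbb E_PZ\rangle|$.*

*(b) If some $\beta^\circ$ satisfies $\mathbb E_P[x_0+\beta^\circ X]=0$ and $\|\beta-\beta^\circ\|_{L^2(P)}\le\eta$, then $U\le\tilde O\big(\tau\eta+\sqrt{\tau R/n}\big)$.*

*(c) If $\mathbb E_{\hat P}Z=0$ and $\mathrm{Hel}(P,\hat P)\le\eta$, then $U\le\tilde O\big(\tau\eta+\sqrt{R/n}\big)$.*

*The statistic does not use $\eta$.*

*Proof.* See Appendices A.1 and A.2. ∎

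The audit has two steps. It first whitens $Z$ by a second-moment operator. Every $\theta\in\Theta$ is bounded on $K$, so it has constant norm in the whitened geometry, whether or not that operator describes $P$ correctly. The audit then estimates the squared length of the whitened mean by the inner product of two independent averages. This cancels the noise term that makes a single average have length $R/\sqrt n$.

## 3 FDPO Background

The environment is an MDP with a measurable state space, finitely many actions, rewards in $[0,1]$, discount $\gamma$ and known start distribution $\rho$. We multiply values by $1-\gamma$, so the action value $q^\pi$ and the return $J(\pi)$ lie in $[0,1]$. Let $J^*:=\sup_\pi J(\pi)$, and let $d^\pi$ be the normalized discounted occupancy. We write $f(s,\pi):=\sum_a\pi(a|s)f(s,a)$ and $f(\rho,\pi):=\mathbb E_{s\sim\rho}f(s,\pi)$.

The dataset consists of $n$ i.i.d. transitions $\omega=(s,a,r,s')$, with $(s,a)$ drawn from an unknown distribution $\Phi$. Let $P$ be the law of one transition. The density ratio of $\pi$ is $w^\pi:=d^\pi/\Phi$, and its coverage coefficient is $C^\pi:=\|w^\pi\|_\infty$. We set $C^\pi=\infty$ if the ratio does not exist.

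Fix a *trusted class* of functions. An environment is *admissible* if $q^\pi$ belongs to this class for every policy $\pi$. *Advice* is any additional input that is independent of the dataset.

**Definition 1.** An algorithm is *certified* if it returns a policy $\hat\pi$ and a number $\underline J$ such that $\Pr(\underline J\le J(\hat\pi))\ge1-\delta$ for every admissible environment, every $\Phi$ and all advice. Its *certified gap* is $\mathrm{Gap}:=J^*-\underline J$.

Whenever the certificate holds, the suboptimality of $\hat\pi$ is at most $\mathrm{Gap}$.

Until Section 6, the trusted class is a *kernel class*
$$\mathcal L(R,\xi):=\{f:\ \|f-\langle\theta,\phi\rangle\|_\infty\le\xi\text{ for some }\|\theta\|\le R\}.$$
Here $\phi(s,a)$ is a known feature map into the unit ball of a separable Hilbert space, and $\xi\in[0,1]$ is a known tolerance. This includes linear value functions over any compact set of features in $\mathbb R^k$: whitening by a Kiefer–Wolfowitz design gives $R=\sqrt k$.

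## 4 Design-Conditional Algorithms

Count penalties and elliptical penalties use the randomness of $(r,s')$ given $(s,a)$. They make no use of how the pairs $(s,a)$ were sampled. The same holds for the kernel intervals of Feng et al. (2021).

**Definition 2.** An algorithm is *design-conditional* if $\Pr(\underline J\le J(\hat\pi))\ge1-\delta$ for every admissible environment, all advice, and every fixed list of $n$ state-actions with independently sampled outcomes.

**Theorem 2 (Design-conditional lower bound).** *Let $\gamma=1/2$. For every $R\ge1$, there are a class $\mathcal L(R,0)$, an admissible environment, and a distribution $\Phi$ with $C^{\pi^*}=2$, for which the following holds. If $n\le\lfloor R^2\rfloor/2$, every design-conditional algorithm has $\mathrm{Gap}\ge1/8$ with probability at least $1-\delta$, whatever advice it receives.*

*Proof.* See Appendix A.4. ∎

Such an algorithm must allow for an environment that is bad exactly where the dataset is silent. Under i.i.d. sampling, it is unlikely that all the samples would miss a large bad region. The next section uses this fact.

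## 5 Audited Pessimism

A *partial policy* has $\sum_a\pi(a|s)\le1$. Its completion $\bar\pi$ puts the missing probability on a fixed action. For a partial policy $\pi$ and weights $w(s,a)\in[0,C]$, where $C\ge1$, define the *imbalance*
$$I(f):=(1-\gamma)f(\rho,\pi)+\mathbb E_P\big[w(s,a)\big(\gamma f(s',\pi)-f(s,a)\big)\big].$$

**Lemma 1.** $J(\bar\pi)\ge\mathbb E_P[wr]+I(q^{\bar\pi})/(1-\gamma)$.

*Proof.* Let $q=q^{\bar\pi}$. The Bellman equation gives $(1-\gamma)\mathbb E_P[wr]=\mathbb E_P[w(q(s,a)-\gamma q(s',\bar\pi))]$. Also $J(\bar\pi)=q(\rho,\bar\pi)$. So equality holds if $\bar\pi$ replaces $\pi$ in $I$. Since $q\ge0$, passing back to $\pi$ can only decrease $I(q)$. ∎

We apply Theorem 1 with $K$ the closed convex hull of the vectors $\pm\phi(s,a)$, and
$$x_0=\frac{(1-\gamma)\phi(\rho,\pi)}{2C},\qquad X=\frac{\gamma\phi(s',\pi)-\phi(s,a)}2,\qquad\beta=\frac wC .$$
Then $I(\langle\theta,\phi\rangle)=4C\langle\theta,\mathbb E_PZ\rangle$.

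**Definition 3.** Let $U$ be the audit at level $\delta/2$. The *audited value* of $(\pi,w)$ is
$$\underline J(\pi,w):=\left[\frac1n\sum_{i=1}^nw(s_i,a_i)r_i-C\sqrt{\frac{\ln(4/\delta)}{2n}}-\frac{4C(U+\xi)}{1-\gamma}\right]_+ .$$

### 5.1 Ratio Advice

Ratio advice is a policy $\pi$ together with weights $w\in[0,C]$. Its error is $\|w-w^\pi\|_{L^2(\Phi)}$. The algorithm returns $\pi$ and $\underline J(\pi,w)$.

**Theorem 3 (Gap with ratio advice).** *This algorithm is certified for $\mathcal L(R,\xi)$. If the advice has error at most $\eta$, then with probability at least $1-\delta$,*
$$\mathrm{Gap}\le J^*-J(\pi)+\frac{C}{1-\gamma}\,\tilde O\left(\tau\eta+\sqrt{\frac{\tau R}n}+\xi\right).$$

*Proof.* See Appendix A.3. ∎

### 5.2 Model Advice

Model advice is a law $\hat P$ for a whole transition, including its state-action marginal $\hat\Phi$. Its error is $\mathrm{Hel}(P,\hat P)$.

Call $w\in[0,C]$ *feasible* if the state marginal of the measure $w\hat\Phi$ is dominated by the inflow
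$$m_w:=(1-\gamma)\rho+\gamma\,\mathbb E_{\hat P}[w(s,a)\mathbf 1\{s'\in\cdot\}].$$
A feasible $w$ defines the partial policy $\pi_w(a|s):=(w\hat\Phi)(ds,a)/m_w(ds)$.

For each power of two $C\le2n$, the algorithm chooses a feasible $w$ that maximizes $\mathbb E_{\hat P}[wr]$ to within $1/n$. This is a linear program in the model. It computes $\underline J(\pi_w,w)$ with reference law $\hat P$, dividing $\delta$ evenly among the values of $C$. It returns the completed policy with the largest audited value.

**Theorem 4 (Gap with model advice).** *This algorithm is certified for $\mathcal L(R,\xi)$. If the advice has error at most $\eta$, then with probability at least $1-\delta$,*
$$\mathrm{Gap}\le\inf_\pi\left\{J^*-J(\pi)+\frac{C^\pi}{1-\gamma}\,\tilde O\left(\tau\eta+\sqrt{\frac Rn}+\xi\right)\right\}.$$

*Proof.* See Appendix A.3. ∎

This has the form of the fully pessimistic bound of Buckman et al.: one good, covered policy suffices. The model may also be learned from the dataset.

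**Corollary 1 (Untrusted model class).** *Given a finite class $\mathcal P$ of models, fit one by maximum likelihood on half of the data and run the algorithm on the other half. The result is certified whether or not $P\in\mathcal P$. If $P\in\mathcal P$, the bound of Theorem 4 holds with probability at least $1-2\delta$, with $\eta=O\big(\sqrt{\ln(|\mathcal P|/\delta)/n}\big)$.*

*Proof.* Condition on the first half. With probability $1-\delta$, maximum likelihood over a finite class containing $P$ has squared Hellinger error $O(\ln(|\mathcal P|/\delta)/n)$ (van de Geer, 2000). ∎

### 5.3 Comparing the Kinds of Advice

For $n\le R^2$ we have $\tau\le2R/\sqrt n$, and the results above give the upper bounds in Table 1. The first row is attained by $\underline J=0$. Every term in the table is necessary.

**Theorem 5 (Optimality).** *There is an absolute constant $c>0$ with the following property. Let $R\ge1/c$, $n\le cR^2$, $\eta\in[0,1]$, $0\le d\le n$, $\gamma=1/2$ and $\delta\le0.1$. For each row of Table 1 there is a class $\mathcal L(R,0)$ such that every certified algorithm has*
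$$\mathrm{Gap}\ge\frac{c}{\ln^3R}\min\left\{1,\frac{gR}{\sqrt n}\right\}$$
*with probability at least $1/2$, on some admissible instance with $C^{\pi^*}\le2$ and with advice of the stated accuracy. This remains true if the advice also includes the exact $q^{\pi^*}$.*

*Proof.* See Appendices A.4–A.6. ∎

## 6 Neural Networks

The advice above may come from any network. We now let the *trusted class* consist of networks as well. Each state-action has a known embedding $z$ in the unit ball of $\mathbb R^k$, and $\sigma(y):=\max\{y,0\}$.

**Networks near initialization.** Fix signs $c_j$ and draw $W_1,\dots,W_p\sim N(0,I_k)$ independently. The *lazy class* of radius $R$ consists of the functions
$$z\mapsto\frac1{\sqrt p}\sum_{j=1}^pc_j\big[\sigma((W_j+\Delta_j)\cdot z)-\sigma(W_j\cdot z)\big],\qquad\sum_j\|\Delta_j\|^2\le R^2 .$$

**Corollary 2 (Lazy networks).** *Suppose the width $p$ exceeds a fixed polynomial in $R,k,n$ and $\ln(1/\delta)$. With probability at least $1-\delta$ over the initialization, Theorems 3 and 4 and Corollary 1 hold for the lazy class, with $\xi=1/n$.*

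*Proof.* See Appendix A.7. ∎

**Networks that learn features.** Now let the hidden units be unrestricted:
$$\mathcal N(R):=\Big\{z\mapsto\sum_jc_j\sigma(v_j\cdot z):\ \sum_j|c_j|\,\|v_j\|\le R\Big\}.$$
Like a kernel ball, this class has Rademacher complexity $O(R/\sqrt n)$ (Neyshabur et al., 2015).

**Theorem 6 (Feature-learning barrier).** *There is an absolute constant $c>0$ with the following property. Let $R\ge1/c$, $n\le cR^2/\ln^3R$, $\delta\le0.1$, $H=\lceil3\log_2R\rceil$ and $\gamma=1-1/H$. There are an embedding of dimension at most $R^2$ and a two-action environment, admissible for $\mathcal N(R)$ and with $C^{\pi^*}=2$, on which every certified algorithm has*
$$\mathrm{Gap}\ge\frac1{4H}$$
*with probability at least $1/2$. This holds even if the advice describes the environment exactly, the data are $n$ whole trajectories, and the behavior policy is guaranteed to be uniform.*

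*Proof.* See Appendix A.8. ∎

At the largest such $n$, Theorem 4 with an exact model gives a kernel class with $\xi=0$ a gap of $\tilde O(R^{-1/2})$. The difference has a simple cause. An error in the advice matters to a kernel class only if it shifts a mean in feature space, and the length of a shift can be estimated without finding its direction. Four ReLU units can respond to a symmetric distortion along one unknown direction, which leaves the mean of the inputs unchanged.

## 7 Discussion and Conclusion

Valid pessimism does not require uniform convergence over the trusted class. For kernel classes, the saving depends on what the advice predicts, and we have determined it up to logarithmic factors.

**What to predict.** Many deep FDPO methods learn only values and a policy. In the worst case, these are the least useful predictions to audit. Ratios and models make claims about where the data lie, and the dataset can check those claims.

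**On neural uncertainty.** Corollary 2 gives valid value uncertainty for one class of networks. Theorem 6 limits every technique that claims validity over $\mathcal N(R)$, including ensembles and penalties for leaving the behavior policy.

**Limitations.** We require i.i.d. transitions, and Theorem 2 shows that some randomness in the design is needed. We have not optimized the dependence on $C^\pi$ or $1-\gamma$. Theorem 5 is worst-case over kernels and treats the behavior policy as unknown. The planning step of Section 5.2 may be expensive in a large model.

## Appendix A: Proofs

### A.1 Whitening Lemma

We use the intrinsic-dimension Bernstein inequality (Tropp, 2015, Theorem 7.7.1). Let $A_i$ be independent centered symmetric matrices with $\lambda_{\max}(A_i)\le b$ and $\sum_i\mathbb EA_i^2\preceq V$, and put $v=\|V\|$. For $t\ge\sqrt v+b/3$,
$$\Pr\Big(\lambda_{\max}\big(\textstyle\sum_iA_i\big)\ge t\Big)\le\frac{4\operatorname{tr}V}{v}\exp\Big(-\frac{t^2/2}{v+bt/3}\Big).$$
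The following consequence is standard in kernel regression.

**Lemma 2.** *Let $\|X\|\le1$ and $\Sigma=\mathbb E[X\otimes X]$. Let $\Sigma_m$ be the empirical version of $\Sigma$ from $m$ i.i.d. samples. Put $\iota=\ln(400m)$ and $\lambda=10\iota/m$. With probability at least $0.99$, $\Sigma\preceq2\Sigma_m+\lambda I$.*

*Proof.* First assume finite dimension. Let $G=(\Sigma+\lambda I)^{-1/2}X$ and $M=\mathbb E[G\otimes G]$. Then $M\preceq I$ and $\|G\|^2\le1/\lambda$. If $\lambda\ge1$ or $\|M\|\le1/2$, then $\Sigma\preceq\lambda I$ and we are done.

Otherwise take $A_i=(M-G_i\otimes G_i)/m$, $b=1/m$, $V=M/(\lambda m)$ and $t=1/2$. Both $b$ and $v$ are at most $1/(10\iota)$, and $\operatorname{tr}V/v\le2/\lambda\le m$. The failure probability is therefore at most $4me^{-\iota}=0.01$. Outside this event, $\Sigma-\Sigma_m\preceq(\Sigma+\lambda I)/2$, as required.

In infinite dimension, apply this to the first $j$ coordinates. The resulting events decrease in $j$, and their intersection is the claimed event. ∎

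### A.2 Proof of Theorem 1

Let $N$ be the smallest odd integer that is at least $4\ln(1/\delta)$. If $n<3N$, return $U=2$, which satisfies all three claims. Otherwise form $N$ disjoint blocks of $3m$ samples, where $m=\lfloor n/(3N)\rfloor$.

**The statistic.** In one block, compute $\Sigma_m$ from the first $m$ samples. Let $\hat\Sigma=\mathbb E_{\hat P}[X\otimes X]$, or $\hat\Sigma=0$ if there is no reference law. Put
$$\Lambda=R^{-2}I+x_0\otimes x_0+\hat\Sigma+\Sigma_m,\qquad Y=\Lambda^{-1/2}Z,\qquad\kappa=2+\lambda R^2 .$$
The remaining samples give $Y_1,\dots,Y_m$ and $Y'_1,\dots,Y'_m$. Define
$$T=\frac1{m^2}\sum_{i,j}\langle Y_i,Y_j'\rangle,\qquad V=\frac1{m^2}\sum_{i,j}\langle Y_i,Y_j'\rangle^2,\qquad B=2T+\frac{15\sqrt V+140\kappa}m .$$
The block reports $\min\{2,4\sqrt{B_+}\}$, and $U$ is the median of the reports. By Hoeffding's inequality, it suffices to show that one report satisfies (a)–(c) with probability at least $0.9$.

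**Geometry.** Condition on the first $m$ samples and assume the event of Lemma 2. Then $\Sigma\preceq\kappa(\Sigma_m+R^{-2}I)$. Write
$$b=\|\mathbb EY\|,\qquad\Gamma=\mathbb E[Y\otimes Y],\qquad F^2=\operatorname{tr}\Gamma^2 .$$
Since $Z\otimes Z\preceq x_0\otimes x_0+X\otimes X$, we have
$$\|Y\|\le R,\qquad\operatorname{tr}\Gamma\le R^2,\qquad\Gamma\preceq\kappa I,\qquad\mathbb E_{\hat P}[Y\otimes Y]\preceq I.\tag{1}$$
Also $R^2/m\le\kappa$ and $\sqrt\kappa=\tilde O(\tau)$. Every $\theta\in\Theta$ has $\langle\theta,\Lambda\theta\rangle\le1+4+4+4$, so
$$\sup_{\theta\in\Theta}|\langle\theta,\mathbb EZ\rangle|\le\min\{2,4b\}.\tag{2}$$

**Concentration.** For symmetric $h$, the variance of $m^{-2}\sum_{i,j}h(Y_i,Y_j')$ is at most
$$\frac2m\,\mathbb E\big[(\mathbb E[h\mid Y])^2\big]+\frac{\mathbb Eh^2}{m^2}.$$
We have $\mathbb ET=b^2$ and $\mathbb EV=F^2$. Using (1), and in particular $\langle Y,\Gamma Y\rangle\le\kappa R^2$, we obtain
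$$\operatorname{Var}T\le\frac{2\kappa b^2}m+\frac{F^2}{m^2},\qquad\operatorname{Var}V\le\frac{2\kappa R^2F^2}m+\frac{R^4F^2}{m^2}\le3\kappa^2F^2 .$$
Apply Chebyshev's inequality at five standard deviations, followed by the AM–GM inequality. With probability at least $0.92$,
$$|T-b^2|\le\frac{b^2}2+\frac{25\kappa+5F}m,\qquad|V-F^2|\le\frac{F^2+75\kappa^2}2 .$$
The second inequality gives $F\le1.5\sqrt V+9\kappa$ and $\sqrt V=O(F+\kappa)$. The first then gives
$$b^2\le B\le3b^2+O\big((F+\kappa)/m\big).\tag{3}$$
The total failure probability is at most $0.09$. Together, (2) and (3) prove (a).

**Part (b).** Here $\mathbb EZ=\frac12\mathbb E[(\beta-\beta^\circ)X]$. Since $\Sigma\preceq\kappa\Lambda$, Cauchy–Schwarz gives $b\le\eta\sqrt\kappa$. By (1), $F\le R\sqrt\kappa$. Substitute these into (3) and use $\tau\le2R$.

**Part (c).** For bounded $f$, Cauchy–Schwarz gives
$$|\mathbb E_Pf-\mathbb E_{\hat P}f|\le\eta\sqrt{2\mathbb E_Pf^2+2\mathbb E_{\hat P}f^2}.$$
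Taking $f=\langle u,Y\rangle$ for unit vectors $u$ and using (1), we get $b\le2\eta\sqrt\kappa$. Next, $dP\le2\,d\hat P+2(\sqrt{dP}-\sqrt{d\hat P})^2$, so
$$F^2=\mathbb E_P\langle Y,\Gamma Y\rangle\le2\operatorname{tr}\Gamma+2\eta^2\kappa R^2\le2R^2(1+\eta^2\kappa).$$
Hence $F/m\le\sqrt2R/m+\eta^2\kappa+R^2/m^2$, and (3) gives $B=O(\eta^2\kappa+R/m+\kappa/m)$. If $n\ge R$, then $\kappa/m=\tilde O(R/n)$ and the claim follows. If $n<R$, it follows because every report is at most $2$. ∎

### A.3 Proofs of Theorems 3 and 4

**Validity.** Fix $(\pi,w)$. Choose $\|\theta\|\le R$ with $\|q^{\bar\pi}-\langle\theta,\phi\rangle\|_\infty\le\xi$. Since $q^{\bar\pi}\in[0,1]$, we have $\theta\in\Theta$. Moreover $|I(f)|\le4C\|f\|_\infty$ for every $f$. Theorem 1(a) thus gives
$$I(q^{\bar\pi})\ge-4C(U+\xi).$$
By Hoeffding's inequality, the empirical mean of $wr$ is within $C\sqrt{\ln(4/\delta)/(2n)}$ of its expectation with probability at least $1-\delta/2$. Using Lemma 1, with probability at least $1-\delta$,
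$$J(\bar\pi)\ \ge\ \underline J(\pi,w)\ \ge\ \mathbb E_P[wr]-\tilde O\Big(\frac C{\sqrt n}\Big)-\frac{4C(U+\xi)}{1-\gamma}.\tag{4}$$
The bounds on $U$ from Theorem 1 hold on the same event. A union bound over $C$ shows that both algorithms are certified. Only the values of the audited policies need to lie in the trusted class.

**Ratio advice.** By the flow equation for $d^\pi$, the weights $w^\pi$ have zero imbalance on every bounded function. So Theorem 1(b) applies with $\beta^\circ=w^\pi/C$. Also $\mathbb E_P[wr]\ge J(\pi)-\eta$. Substituting into (4) proves Theorem 3.

**Model advice.** Fix a comparator $\pi$. If $C^\pi>n$, the claim follows from $\underline J\ge0$. Otherwise take a power of two $C\in[C^\pi,2C^\pi]$ and a version of $w^\pi$ with values in $[0,C]$. We first construct feasible weights of high value.

Let $\nu=w^\pi\hat\Phi$. For a measure $0\le\mu\le\nu$, define
$$(\mathcal T\mu)(ds,a)=\pi(a|s)\Big[(1-\gamma)\rho(ds)+\gamma\int\hat P(ds\mid\tilde s,\tilde a)\,d\mu(\tilde s,\tilde a)\Big].$$
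We have $\|P-\hat P\|_1\le2\eta$, and $w^\pi$ satisfies the flow equation under $P$. Therefore $\|\nu-\mathcal T\nu\|_1\le4C\eta$.

The map $\mu\mapsto\min\{\nu,\mathcal T\mu\}$ is a $\gamma$-contraction in $\|\cdot\|_1$. Let $\mu$ be its fixed point. The weights $\mu/\hat\Phi$ are feasible, and
$$\|\nu-\mu\|_1=\|(\nu-\mathcal T\mu)_+\|_1\le4C\eta+\gamma\|\nu-\mu\|_1 .$$
So their value under $\hat P$ is at least $J(\pi)-2C\eta-4C\eta/(1-\gamma)$. The weights $w$ chosen by the algorithm therefore satisfy
$$\mathbb E_P[wr]\ge J(\pi)-\frac{8C\eta}{1-\gamma}-\frac1n .$$
The definition of $\pi_w$ gives $\mathbb E_{\hat P}Z=0$, so Theorem 1(c) applies. Substituting into (4) proves Theorem 4. ∎

### A.4 A Template for Lower Bounds

**Lemma 3.** *Let $\delta\le0.1$. Consider a null prior and an alternative prior over instances, with the same trusted class and the same advice. Suppose that:*

- *the two laws of the dataset are within total variation distance $0.1$;*
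- *with probability at least $0.95$, the null lies in a set $\mathcal G$ of instances with $J^*=J_0$;*
- *with probability at least $0.95$, the alternative is admissible and has $J^*\le J_0-\Delta$.*

*Then every certified algorithm has $\Pr(\mathrm{Gap}\ge\Delta)\ge1/2$ on some instance in $\mathcal G$.*

*Proof.* The event $\underline J\le J_0-\Delta$ has probability at least $0.85$ under the alternative. It therefore has probability at least $0.75$ under the null, and at least $0.7$ after intersecting with $\mathcal G$. ∎

Theorems 2 and 5 use the following environments, with $\gamma=1/2$ and actions $\{0,1\}$. Each is specified by a law $\mu(x,a)$ on contexts and actions, and by mean rewards $r(x)$.

From the start state, either action pays zero and leads to a context $x$ drawn from the marginal of $\mu$. There, action $0$ pays zero and action $1$ pays a Bernoulli reward of mean $r(x)$. The process then enters an absorbing state with zero reward. The behavior policy is $\mu(a|x)$ at contexts and uniform elsewhere, and $\Phi$ is its occupancy.

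One transition can be simulated from one draw of $(x,a,\text{reward})$, so it suffices to compare $n$ such draws. Let $\pi^*$ take action $1$ at contexts and act uniformly elsewhere. Then
$$J^*=\tfrac14\mathbb E_\mu r(x),\qquad w^{\pi^*}(x,1)=1/\mu(1|x).$$
For any $\pi$, the function $q^\pi$ equals $J(\pi)$ at the start state, $r(x)/2$ at $(x,1)$, and zero elsewhere.

By *indicator features* we mean orthonormal vectors for the start state and for each $(x,1)$, with $\phi=0$ elsewhere. With these features and at most $R^2+1$ contexts, every such environment is admissible for $\mathcal L(R,0)$.

**Proof of Theorem 2.** Use indicator features, $S=\lfloor R^2\rfloor$ contexts, uniform $\mu$ and $r\equiv1$. Then $J^*=1/4$. Fix the logged state-actions, and change $r(x)$ to zero wherever $(x,1)$ is not among them. The law of the outcomes is unchanged, but now $J^*\le n/(4S)\le1/8$. So $\underline J\le1/8$ with conditional probability at least $1-\delta$. ∎

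### A.5 Theorem 5: The Terms $n^{-1/4}$, $\eta$, $\sqrt{d/n}$ and $1$

It suffices to treat each summand of $g$ separately and use the larger one. From here on, $R$ is large and $c$ is small.

Use indicator features and contexts $0,1,\dots,S$, where $S=\lfloor R^2\rfloor$. Context $x$ has rates $(A_x,B_x)$, and
$$\mu(x,1)=A_x/Q,\qquad\mu(x,0)=B_x/Q,\qquad Q=\textstyle\sum_x(A_x+B_x).$$
Context $0$ has rates $(10n,10n)$. The other rates are i.i.d. from $(1-\alpha)\lambda_e+\alpha\nu_e$, where $e=0$ for the null and $e=1$ for the alternative, and
$$\lambda_0=\delta_{(t,t)},\qquad\lambda_1=\tfrac12\delta_{(2t,0)}+\tfrac12\delta_{(0,2t)}.$$
The laws $\nu_e$ will be supported on $\Omega=\{(u+v,v):u,v\in[0,1]\}$. We will have $t\le1/8$, $\alpha\le1/2$ and $\alpha S\le n$. Call a context *heavy* if its rates are drawn from $\nu_e$.

In the null, set $r\equiv1$. Then $J^*=1/4$ and $C^{\pi^*}\le2$, and all nulls have the same $q^{\pi^*}$. In the alternative, set $r(x)=\mathbf 1\{A_x>0\}$. Under both priors, the reward observed at a context equals the action taken.

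By Markov's inequality, at most $100\alpha S$ contexts are heavy with probability $0.99$. In the alternative, at least $S/8$ contexts have rates $(0,2t)$ with probability $1-o(1)$. On these events, their total mass is at least $(tS/4)/(320n+2tS)$. So we may take
$$\Delta=\Omega(\min\{1,tS/n\}).\tag{5}$$

To compare the datasets, draw independent Poisson counts with the given rates. Their total is at least $n$, except with probability $e^{-9}$. Given the total, a random ordering of the observations is an i.i.d. sample from $\mu$. It thus suffices to make the two laws of the counts $0.09$-close. These are the product laws $p_0^{\otimes S}$ and $p_1^{\otimes S}$, where
$$p_e(i,j)=\frac{\mathbb E_e[e^{-A-B}A^iB^j]}{i!\,j!}.$$

**An exact ratio.** Take $\nu_0=\nu_1=\delta_{(1,1)}$, $\alpha=n/S$ and $t=c_1n^{1/4}/\sqrt S$. All nulls have the same $w^{\pi^*}$, which we give as advice.

The laws $p_0$ and $p_1$ agree when $i+j\le1$. Elsewhere they differ by at most $(2t)^{i+j}/(i!j!)$, while $p_0(i,j)\ge\alpha e^{-2}/(i!j!)$. Hence
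$$S\,\chi^2(p_1\|p_0)\le\frac{Se^2}\alpha\sum_{l\ge2}\frac{(8t^2)^l}{l!}\le\frac{64e^2St^4}\alpha=64e^2c_1^4 .$$
For a small constant $c_1$, the product laws are $0.09$-close. Lemma 3 and (5) give a gap of order $\min\{1,Rn^{-3/4}\}$.

**Advice with error $\eta>0$.** Let $L=\lceil\ln S\rceil$ and $t=\eta\sqrt{n/S}/(80L^2)$. We choose $\nu_0,\nu_1$ so that the two laws of the rates have equal moments through degree $L$.

Let $f$ be a polynomial of total degree at most $L$ with $|f|\le1$ on $\Omega$, and put $\tilde f(u,v)=f(u+v,v)$. Markov's polynomial inequality gives
$$|\partial_u^i\partial_v^j\tilde f(0,0)|\le(2L^2)^{i+j}.$$
The measure $\lambda_1-\lambda_0$ annihilates affine functions, and its atoms have $|u|,|v|\le2t$. Taylor expansion therefore gives
$$\Big|\int f\,d(\lambda_1-\lambda_0)\Big|\le2\sum_{l\ge2}\frac{(8L^2t)^l}{l!}\le128L^4t^2 .$$

By duality and Carathéodory's theorem, this functional is represented by a signed measure on $\Omega$ with at most $(L+2)^2$ atoms and total variation norm at most $128L^4t^2$. Its total mass is zero. We can thus write it as $\zeta(\nu_0-\nu_1)$, with probability measures $\nu_0,\nu_1$ and $\zeta\le64L^4t^2$. Setting $\alpha=\zeta/(1+\zeta)$ matches the moments, and gives $100\alpha S\le\eta^2n$.

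Expand the exponential in $p_e$. Terms of total degree at most $L$ cancel, and $A+B\le3$. Hence
$$\|p_0-p_1\|_1\le2\sum_{l>L}6^l/l!=o(1/S),$$
so the product laws are $o(1)$-close.

As advice, give the model or the ratio of the null with no heavy contexts. Let $\mathcal G$ be the set of nulls with at most $\eta^2n$ heavy contexts. It has probability at least $0.99$. On $\mathcal G$, the rates differ from the advised rates by at most $3\eta^2n$ in total, and $Q\ge20n$. Thus
$$\mathrm{Hel}(P,\hat P)^2\le\|P-\hat P\|_1\le\eta^2 .$$
The advised ratio is wrong by at most $1$, on a set of mass at most $\eta^2$. Both kinds of advice therefore have error at most $\eta$. Lemma 3 and (5) give a gap of order $\min\{1,\eta R/(\sqrt n\ln^2R)\}$.

**Value advice and model classes.** For value advice, use the same construction with $\eta=1$. For a model class, take $\eta^2=d/(2n\ln S)$ and give the models in $\mathcal G$ as advice. Their number is at most $(1+S(L+2)^2)^{\eta^2n}\le e^d$. ∎

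### A.6 Theorem 5: The Term $R^{-1/2}$

We use two facts about the inner product $v$ of two independent uniform unit vectors in $\mathbb R^k$:
$$\mathbb Ee^{sv}\le e^{s^2/(2k)},\qquad\mathbb E(1-v^2)^{-n}=\prod_{j=1}^n\Big(1+\frac1{k-1-2j}\Big)\quad\text{if }2n<k-1.\tag{6}$$
The second holds because $1-v^2$ has law $\mathrm{Beta}(\frac{k-1}2,\frac12)$.

**Construction.** For a small constant $c_1$, put
$$k=\lfloor R^2\rfloor,\quad N=k^{10},\quad b=5\sqrt{\ln k},\quad\varsigma=k^{-2},\quad\varepsilon=\min\{1,c_1k^{1/4}/\sqrt n\}.$$
There are $N$ contexts, with independent vectors $G_x\sim N(0,I_k)$ that are revealed to the algorithm. We will fix these vectors at the end.

Let $e_0,e_1$ be two additional coordinate vectors. The start state has feature $e_0$, and
$$\phi(x,1)=\tfrac12e_1+G_x/(4\sqrt k).$$
All other features are zero. The null has uniform $\mu$ and $r\equiv1/2$, so it is admissible and $J^*=1/8$. The advice describes this null exactly.

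For the alternative, draw a uniform unit vector $u$ and put $y_x=u\cdot G_x$. Let $\ell_1$ and $\ell_0$ be the densities of $N(0,\varsigma^2)$ and $N(-\varepsilon,1)$ with respect to $N(0,1)$. Set
$$\mu(x,a)=\frac{\ell_a(y_x)}Q,\qquad Q=\sum_{x,a}\ell_a(y_x),\qquad r(x)=\frac12+\frac{y_x}{2b},$$
clipping $r$ to $[0,1]$ if necessary.

Let $E$ be the event that $\|G_x\|\le2\sqrt k$ and $|y_x|\le b$ for all $x$, and that
$$\Big|\frac QN-2\Big|\le k^{-2},\qquad\Big|\frac1N\sum_{x,a}y_x\ell_a(y_x)+\varepsilon\Big|\le k^{-2}.$$
Both averages have variance $O(k^2/N)$. Gaussian tail bounds and Chebyshev's inequality give $\Pr(E)=1-o(1)$.

On $E$ no clipping occurs, and $q^\pi=\langle\theta,\phi\rangle$ with
$$\theta=J(\pi)e_0+\tfrac12e_1+\sqrt k\,u/b .$$
This vector has norm at most $R$, so the alternative is admissible. Since $\varepsilon\gg k^{-2}$, we also have $\mathbb E_\mu y_x\le-\varepsilon/4$. Hence $J^*\le1/8-\varepsilon/(32b)$.

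**Removing the normalization.** Let $\mathbb P_0$ and $\mathbb P_1$ be the two joint laws of $u$, $(G_x)$ and $(x_i,a_i)_{i\le n}$. Under $\mathbb P_0$, the vector $u$ is independent of everything else. Put $W=\prod_i\ell_{a_i}(y_{x_i})$. Then
$$d\mathbb P_1=W\,(2N/Q)^n\,d\mathbb P_0 .$$
Define $d\mathbb P'=W\,\mathbf 1\{x_1,\dots,x_n\text{ distinct}\}\,d\mathbb P_0$. This measure has mass at most one.

On $E$, we have $(2N/Q)^n=1+o(1)$, and each context has mass $O(k^2/N)$. So under $\mathbb P_1$, with probability $1-o(1)$, the event $E$ holds and the contexts are distinct. There the two densities agree up to a factor $1+o(1)$. It follows that $\|\mathbb P_1-\mathbb P'\|_1=o(1)$.

Under $\mathbb P'$, each sample with $a_i=1$ has $y_{x_i}\sim N(0,\varsigma^2)$. Replacing the rewards of these samples by fair coins therefore changes the law by at most $n\varsigma=o(1)$.

**Hiding the direction.** Fix distinct $x_i$ and the actions $a_i$. For standard Gaussians $y,y'$ with correlation $v$, direct integration gives
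$$\mathbb E[\ell_0(y)\ell_0(y')]=e^{\varepsilon^2v},\qquad\mathbb E[\ell_1(y)\ell_1(y')]=\big(1-(1-\varsigma^2)^2v^2\big)^{-1/2}.$$
Let $n_0$ be the number of samples with action $0$. By Cauchy–Schwarz and (6),
$$\mathbb E_G\big[(\mathbb E_uW)^2\big]\le\mathbb E\big[(1-v^2)^{-n/2}e^{n_0\varepsilon^2v}\big]\le\exp\Big(\frac n{2(k-1-2n)}+\frac{n^2\varepsilon^4}k\Big).$$
The right side is arbitrarily close to $1$ when $c$ and $c_1$ are small. The contexts are also distinct with probability $1-o(1)$ under $\mathbb P_0$. So the two joint laws of $(G_x)$ and the dataset are $0.01$-close.

The vectors $(G_x)$ have the same marginal law under both priors. By averaging, we can fix them so that the two conditional laws of the dataset are $0.1$-close and $\Pr(E\mid(G_x))\ge0.95$. In particular, all features then lie in the unit ball. Lemma 3 gives
$$\mathrm{Gap}\ge\frac\varepsilon{32b}=\Omega\left(\frac{\min\{1,\sqrt{R/n}\}}{\sqrt{\ln R}}\right).$$
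This applies to an exact model and to a class containing one model. The proof of Theorem 5 is complete. ∎

### A.7 Proof of Corollary 2

Let $\phi(z)=p^{-1/2}\big(c_j\mathbf 1\{W_j\cdot z>0\}z\big)_{j\le p}$, which has norm at most one. A network in the lazy class differs from $\langle\Delta,\phi(z)\rangle$ by at most
$$p^{-1/2}\sum_j|\Delta_j\cdot z|\ \mathbf 1\{|W_j\cdot z|\le|\Delta_j\cdot z|\}.$$
By homogeneity, it suffices to consider $\|z\|=1$. Put $h=p^{-1/4}$.

Slabs in $\mathbb R^k$ have VC dimension $O(k)$. So with probability $1-\delta$, simultaneously for all unit $z$, the fraction of units with $|W_j\cdot z|\le h$ is at most
$$h':=h+O\big(\sqrt{(k+\ln(1/\delta))/p}\big).$$
By Cauchy–Schwarz, these units contribute at most $R\sqrt{h'}$. Every other contributing unit has $|\Delta_j\cdot z|>h$, so together they contribute at most $R^2/(h\sqrt p)$.

For polynomially large $p$, the sum is at most $1/n$. The lazy class is then contained in $\mathcal L(R,1/n)$. ∎

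### A.8 Proof of Theorem 6

Let $k=\lfloor(R/(100H))^2\rfloor$. The states are pairs $(h,x)$ with $0\le h\le H$, $x\in\mathbb R^k$ and $\|x\|\le2\sqrt k$. The start state is $(0,0)$, and each step advances one layer. After layer $H$ comes an absorbing state $(H+1,0)$. All next-state laws below are conditioned on $\|x\|\le2\sqrt k$.

**The null.** Up to layer $H$, each new $x$ is standard Gaussian, whatever the state and action. The reward is always the action $a\in\{0,1\}$. Thus $J^*=1$, and uniform behavior gives $C^{\pi^*}=2$.

**The alternative.** Draw independent uniform unit vectors $u_0,\dots,u_H$. Let
$$\psi(y)=\sigma(y+2)-\sigma(y+1)-\sigma(y-1)+\sigma(y-2).$$
This function takes values in $[0,1]$. It equals one for $|y|\le1$ and zero for $|y|\ge2$.

From $(h,x)$ with $h<H$, the next vector $x'$ is drawn as follows. With probability $a\psi(u_h\cdot x)$, it is Gaussian conditioned on $|u_{h+1}\cdot x'|\le1$. Otherwise it is Gaussian conditioned on $|u_{h+1}\cdot x'|\ge2$. The reward is $a$, except in layer $H$, where it is $a(1-\psi(u_H\cdot x))$.

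Along a trajectory, $\psi$ equals one if all earlier actions were $1$, and zero otherwise. Every trajectory therefore misses a unit of reward by step $H$. Hence
$$J^*\le1-(1-\gamma)\gamma^H\le1-\frac1{4H}.$$

**Admissibility.** In both environments, every policy has
$$q^\pi((h,x),a)=A_{h,a}+B_h\,a\,\psi(u_h\cdot x)$$
for constants with $|A_{h,a}|\le1$ and $|B_h|\le1$. The second term is absent in the null and at the absorbing state.

Use the embedding
$$z=\tfrac12e_{h,a}+a\,x^{(h)}/(4\sqrt k).$$
Here the $e_{h,a}$ are coordinate vectors, and $x^{(h)}$ is $x$ placed in a separate block of coordinates for layer $h$. This embedding has norm at most one and dimension at most $R^2$.

Each constant $A_{h,a}$ needs one unit, with weight vector $2e_{h,a}$. Each copy of $\psi$ needs four units, with weight vectors $4\sqrt k\,u_h^{(h)}+2je_{h,1}$ for $j\in\{\pm1,\pm2\}$. These units vanish on all other layers and actions. The total norm is at most
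$$4(H+2)+32\sqrt k\,(H+1)\le100H\sqrt k\le R .$$

**Indistinguishability.** Dropping the conditioning on $\|x\|\le2\sqrt k$ changes each law of the dataset by $nHe^{-\Omega(k)}=o(1)$. The observed rewards differ from the actions only if some trajectory begins with $H+1$ ones. This has probability at most $n2^{-H}=o(1)$.

Now condition on all actions. The layers are then independent under both priors. The likelihood ratio of one layer is $\mathbb E_u\prod_{i\le n}\ell_i(u\cdot x_i)$, where each $\ell_i$ is the normalized indicator of $\{|y|\le1\}$ or of $\{|y|\ge2\}$.

Each $\ell_i$ is even, has Gaussian mean one, and is bounded by $22$. Its Hermite expansion has no odd terms. So for standard Gaussians $y,y'$ with correlation $v$,
$$\mathbb E[\ell_i(y)\ell_i(y')]\le1+22v^2 .$$
Integrating the first bound in (6) over a Gaussian $s$ gives $\mathbb Ee^{22nv^2}\le(1-44n/k)^{-1/2}$. The likelihood ratio of all layers therefore has second moment at most
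$$(1-44n/k)^{-H/2}.$$
Since $nH/k=O(c)$, the two laws of the dataset are $0.1$-close for small $c$. Lemma 3 with $\Delta=1/(4H)$ completes the proof. ∎

## Appendix B: Related Work

**Pessimism with function approximation.** Jin et al. (2021) construct uncertainty penalties for linear MDPs, and Nguyen-Tang and Arora (2023) treat wide networks. Xie et al. (2021), Uehara and Sun (2022) and Zhan et al. (2022) obtain single-policy guarantees from classes of values, models and density ratios. These results need no advice, but they pay for the complexity of the class they assume. Corollary 1 takes its validity from one class and its efficiency partly from another.

**Confidence intervals for off-policy evaluation.** Lemma 1 is a form of the duality used by Liu et al. (2018) and Jiang and Huang (2020). The closest certificate is the dual bound of Feng et al. (2021), which also accepts arbitrary weights and trusts a kernel ball. It uses the empirical imbalance and allows arbitrarily dependent designs, so Theorem 2 applies to it. We bound the population imbalance instead. Clipped occupancies like those in Appendix A.3 appear in Huang et al. (2023).

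**Honest inference and kernel tests.** Estimating the squared error of an untrusted fit goes back to Li (1989) and Robins and van der Vaart (2006). Liu et al. (2020) use related statistics to detect bias in causal estimates. Whitening by a regularized covariance is used in the kernel tests of Harchaoui et al. (2007) and Hagrass et al. (2024). Theorem 1 combines these ideas with the boundedness of value functions. This yields a finite-sample confidence bound with no assumption on the data distribution or its spectrum.

**Distribution testing.** On a domain of size $S$, the sample sizes $S^{1/2}$ and $S^{2/3}$ are those of uniformity and closeness testing (Batu et al., 2000; Paninski, 2008; Chan et al., 2014). Canonne et al. (2022) determine the cost of tolerance. Our use of $\Sigma_m$ is an operator version of the flattening of Diakonikolas and Kane (2016). Appendix A.5 adapts the heavy-element and moment-matching constructions of this literature; see also Wu and Yang (2016) and, for bandit evaluation, Ma et al. (2021). The hidden-direction distributions in Appendices A.6 and A.8 are of the type studied by Diakonikolas et al. (2017).

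**Verification.** Requiring soundness always and success only on favorable inputs follows PAC verification (Goldwasser et al., 2021) and testable learning (Rubinfeld and Vasilyan, 2023). In reinforcement learning, Wagenmaker and Pacchiano (2022) verify policies with additional online interaction. Ariu et al. (2025) test policy values with a generative model, and Zhu et al. (2026) audit finite world models by sampling every state-action. Our certificates use only the fixed dataset and do not depend on the number of states.
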